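# Convergence Rates for Mixed Linear Regression under Symmetric Martingale Difference Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study *Mixed Linear Regression (MLR)* with $K$ clusters and $d$ regressors when the noise distribution may change arbitrarily with the regressors, the cluster and the past. For martingale difference noise, consistent estimation is known to be possible with one cluster and to fail in general with two. We show that conditional symmetry of the noise restores it, and we determine the price of each additional cluster. For affinely independent coefficient vectors, so that $K\le d+1$, we correct the *Mixed Integer Programming (MIP)* estimator by a reflection argument and obtain strong consistency for adapted regressors. With Gaussian regressors the error is of order $n^{-1/K}$, and we prove that this rate is minimax optimal. For two clusters we obtain the Lai–Wei rate with arbitrary bounded adapted regressors, the excitation being measured on well-separated samples. For $K\ge d+2$ and no intercepts, almost every parameter is unidentifiable from bounded regressors, however small the noise, and Gaussian regressors give only logarithmic rates.

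## I. Introduction

In *Mixed Linear Regression (MLR)*, each observation comes from one of $K$ linear models and its label is hidden. The same problem arises in the identification of switched systems, where regressors depend on past outputs and the noise level varies with the state and the mode. For a single linear model, Lai and Wei [2] showed that least squares is strongly consistent under a weak excitation condition and martingale difference noise. This paper asks how much of that theory survives when there are several clusters.

The question was raised by Wang and Paschalidis [1]. They prove that the MIP which assigns each sample to its nearest model is strongly consistent in two cases: with no noise, and with one cluster. They also give a noisy two-cluster example that is not identifiable. With noise, hard assignment is in general asymptotically biased [3], and the error bounds in [4] scale with the size of the noise.

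Most consistency results for several noisy clusters fix the noise distribution. Moment and convex methods [5], [6] treat independent samples. [7] allows adapted regressors for two clusters $\pm\boldsymbol\beta$, with Gaussian noise of constant variance. [8], [9] and [10] allow unknown noise laws, but require independence between the noise and at least one regressor. [10] also observes that a conditional mean restriction alone does not identify the model.

Symmetry has been used to identify mixtures of shifts of one unknown law [11], [12], [13], and mixtures with one known component [14]. [15] treats two regression curves with a common symmetric noise law that varies smoothly with the regressor. These works assume independent samples, and none allows a different unknown law for each cluster and each sample.

In this paper, the noise is a conditionally symmetric martingale difference sequence with bounded conditional variance. No relation is assumed between its laws at different samples or in different clusters. For Gaussian regressors, our results give the following minimax errors.

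| Noise | Clusters | Minimax error |
|---|---|---|
| Symmetric | $2\le K\le d+1$, affinely independent slopes | $\Theta(n^{-1/K})$ |
| Symmetric | $K\ge d+2$, no intercepts | $(\log n)^{-\Theta(1)}$ |
| Mean zero only | $K\ge2$, no intercepts | $(\log n)^{-\Theta(1)}$ |

The mechanism is as follows. A function of the response that is odd about each of the $K$ regression values has mean zero, whatever the label and the noise law. For two values, a sine wave has this property. For $K$ values, such a wave exists only if they lie in a common arithmetic progression, which imposes $K-2$ equations on the regressor. About $nb^{K-2}$ samples satisfy these equations to within $b$. Balancing the bias $b$ against the stochastic error $(nb^{K-2})^{-1/2}$ gives $n^{-1/K}$. Our lower bound shows that the remaining samples can be made exactly uninformative.

Odd estimating functions and real Fourier transforms were used for symmetric mixtures in [13], [14]. We also use the pigeonhole argument of [1], and estimation by pairwise tests as in [16], [17].

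Sec. II formulates the problem. Sec. III contains the main results, Sec. IV gives examples, and Sec. V concludes.

**Notation:** Vectors are bold, prime denotes transpose, $\|\cdot\|$ is the Euclidean norm and $[n]=\{1,\dots,n\}$. For an affine function $g(\mathbf x)=\gamma+\mathbf x'\boldsymbol\beta$, let $|g|_R=\max_{\|\mathbf x\|\le R}|g(\mathbf x)|=|\gamma|+R\|\boldsymbol\beta\|$. For $K$-tuples of affine functions, let
$$\mathrm{dist}_R(G,H)=\min_\varpi\max_k|g_k-h_{\varpi(k)}|_R,$$
where $\varpi$ ranges over permutations, and let $\mathrm{dist}=\mathrm{dist}_1$. Positive constants $c,C$ may change from line to line and never depend on the sample size. All ties are broken by fixed measurable rules.

## II. Problem Formulation

Let $K\ge2$. Data $(\mathbf x_i,y_i)\in\mathbb R^{d+1}$ are generated by
$$y_i=g_{z_i}(\mathbf x_i)+\epsilon_i,\qquad g_k(\mathbf x)=\gamma_k+\mathbf x'\boldsymbol\beta_k,$$
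with hidden labels $z_i\in[K]$. We wish to estimate $G=(g_1,\dots,g_K)$. There is a filtration $\{\mathscr F_i\}$ such that $\mathbf x_i$ is $\mathscr F_{i-1}$ measurable and $(z_i,\epsilon_i)$ is $\mathscr F_i$ measurable.

Call $G$ *$L$-regular* if $K\le d+1$ and, for each $j$, the matrix with rows $(\boldsymbol\beta_l-\boldsymbol\beta_j)'$, $l\ne j$, has its $K-1$ singular values in $[1/L,L]$. This holds for some $L$ exactly when the slopes are affinely independent. We use the following assumptions, in which $w,\sigma>0$ and $L\ge1$ are known.

- **(A1)** $\mathsf P(z_i=k\mid\mathscr F_{i-1})\ge w$ for all $i,k$.
- **(A2)** $\mathsf E[\epsilon_i\mid\mathscr F_{i-1},z_i]=0$ and $\mathsf E[\epsilon_i^2\mid\mathscr F_{i-1},z_i]\le\sigma^2$.
- **(A3)** Given $\mathscr F_{i-1}$ and $z_i$, the variables $\epsilon_i$ and $-\epsilon_i$ have the same law.
- **(A4)** $G$ is $L$-regular and $|\gamma_k|\le L$ for all $k$.

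Assumption (A1) is a conditional, and stronger, form of the requirement in [1] that each cluster have positive frequency. The label probabilities may depend on the regressor and the past.

On a set $I$ of samples, the linear MIP of [1] computes
$$\tilde G\in\arg\min_H\sum_{i\in I}\min_{k\in[K]}|y_i-h_k(\mathbf x_i)|.\tag{1}$$

We need three lemmata. The first is the Azuma–Hoeffding inequality, in the form given by Hoeffding's lemma and the maximal inequality for nonnegative supermartingales.

**Lemma 1.** *Let $\xi_i$ be $\mathscr F_i$ measurable with $|\xi_i|\le c_i$, where $c_i$ is $\mathscr F_{i-1}$ measurable. Put $S_n=\sum_{i\le n}(\xi_i-\mathsf E[\xi_i\mid\mathscr F_{i-1}])$. For $\theta,\lambda>0$, with probability at least $1-e^{-\lambda}$,*
$$S_n\le\frac\theta2\sum_{i\le n}c_i^2+\frac\lambda\theta\quad\text{for all }n.$$
*In particular, if $\sum_ic_i^2\le V$ for a constant $V$, then $\sup_n|S_n|\le\sqrt{2\lambda V}$ with probability at least $1-2e^{-\lambda}$.*

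The second concerns the function
$$\Psi(t)=\frac{\sin\pi t}{2\pi}+\frac{\sin2\pi t}{4\pi}.$$
It is odd about every integer, and $|\Psi|,|\Psi'|\le1$. Moreover $\Psi'(0)=1$ and $\Psi'(\pm1)=0$.

**Lemma 2.** *Let $\epsilon$ be symmetric with $\mathsf E\epsilon^2\le\sigma^2$. For $\nu\in\mathbb Z$, $e\in\mathbb R$ and $\Delta>0$, put $t=\nu+(e+\epsilon)/\Delta$ and $\eta=12.5(e^2+\sigma^2)/\Delta^2$. Then*
$$|\mathsf E\Psi'(t)-\Psi'(\nu)|\le\eta,\qquad|\Delta\,\mathsf E\Psi(t)-e\Psi'(\nu)|\le\eta|e|.$$

*Proof.* The first bound follows from Taylor's formula, since $\Psi''(\nu)=0$ and $|\Psi'''|\le5\pi^2/2<25$. As a function of $e$, the quantity $\Delta\,\mathsf E\Psi(t)$ has derivative $\mathsf E\Psi'(t)$, and by symmetry it vanishes at $e=0$. Integrating the first bound gives the second. ∎

The third shows that the MIP provides a rough estimate. Take $Kd+1$ points in general position in the open unit ball. Surround them by disjoint closed balls $B_1,\dots,B_{Kd+1}$ inside the unit ball, so small that any $d+1$ points from different balls are affinely independent. By compactness and scaling, there is $C_0=C_0(K,d)$ such that
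$$|g|_R\le C_0\max_{r\in[d+1]}|g(\mathbf p_r)|\tag{2}$$
for every affine $g$ and all points $\mathbf p_1,\dots,\mathbf p_{d+1}$ lying in different balls $RB_l$. Let $C_1=8C_0(Kd+1)/w$.

**Lemma 3.** *Assume (A1), (A2) and $R\min_{k\ne l}\|\boldsymbol\beta_k-\boldsymbol\beta_l\|>2C_1\sigma$. Starting at a stopping time, collect the first $q$ samples in each ball $RB_l$, and solve (1) on them. The probability that the collection is completed and $\mathrm{dist}_R(\tilde G,G)>C_1\sigma$ is at most $C(K,d,w)/q$.*

*Proof.* Let $Q=(Kd+1)q$. Whether sample $i$ is collected is $\mathscr F_{i-1}$ measurable, so Chebyshev's inequality for martingales applies. Outside an event of probability $C/q$, a completed collection satisfies $\sum|\epsilon_i|\le2\sigma Q$ and contains at least $wq/2$ samples of each cluster in each ball.

Since $G$ is feasible in (1), the triangle inequality gives
$$\sum_i\min_l|g_{z_i}(\mathbf x_i)-\tilde g_l(\mathbf x_i)|\le2\sum_i|\epsilon_i|\le4\sigma Q.$$
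Fix $k$. Each ball then contains a point at which some $\tilde g_l$ is within $8\sigma(Kd+1)/w$ of $g_k$. The same $l$ occurs for $d+1$ balls, so $|g_k-\tilde g_l|_R\le C_1\sigma$ by (2). The separation condition forces different $k$ to receive different $l$. ∎

The proof uses only the feasibility of $G$. It therefore also covers the regularized MIP of [1] whenever $G$ satisfies the norm constraints.

## III. Main Results

### A. Two clusters

Let $K=2$, $\bar{\mathbf x}_i=(1,\mathbf x_i)$ and $\mathbf V(J)=\sum_{i\in J}\bar{\mathbf x}_i\bar{\mathbf x}_i'$. Define
$$I_n=\{i\in[n]:|g_1(\mathbf x_i)-g_2(\mathbf x_i)|\ge40\sigma/w\},$$
$$\lambda_*(n)=\min_{J\subset I_n}\max\{\lambda_{\min}(\mathbf V(J)),\ \lambda_{\min}(\mathbf V(I_n\setminus J))\}.$$

**Theorem 1.** *Assume (A1)–(A3), $\|\mathbf x_i\|\le L$ and $|g_k|_1\le L$. There is an estimator $\hat G_n$, depending only on the data and $w,\sigma,L$, such that*
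$$\lambda_*(n)\,\mathrm{dist}(\hat G_n,G)^2=O(\log n)\quad\text{a.s.}$$

*Proof. Step 1: a test based on one sample.* For $\mathbf a\in[-L^2,L^2]^2$, let $\mathcal P(\mathbf a)$ be the set of laws of $a_z+\epsilon$ such that $\mathsf P(z=k)\ge w$ and, given $z$, the noise $\epsilon$ is symmetric with variance at most $\sigma^2$. Put $\delta(\mathbf a,\mathbf b)=\min_\varpi\max_k|a_k-b_{\varpi(k)}|$. Call $\mathbf a$ *wide* if $\Delta=|a_1-a_2|\ge36\sigma/w$.

We claim that for wide $\mathbf a$ and any $\mathbf b$ there is a function $\psi$, bounded by $C$ and $C$-Lipschitz, such that
$$\mathsf E\psi\le-c\delta\ \text{ on }\mathcal P(\mathbf a),\qquad\mathsf E\psi\ge c\delta\ \text{ on }\mathcal P(\mathbf b),\tag{3}$$
where $\delta=\delta(\mathbf a,\mathbf b)$. It suffices to separate the two ranges of means by a multiple of $\delta$, and then subtract a constant. Let $r=\sqrt w\,\Delta/6$.

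Suppose $\delta\le r$. Order $\mathbf b$ optimally and choose $j$ with $|b_j-a_j|=\delta$. The function
$$\operatorname{sign}(b_j-a_j)\,\Delta\,\Psi\big((y-a_j)/\Delta\big)$$
has mean zero on $\mathcal P(\mathbf a)$. By Lemma 2, its mean on $\mathcal P(\mathbf b)$ is at least $(w-\eta)\delta$, where $\eta=12.5(w/36+w^2/36^2)<w/2$.

Suppose $\delta>r$. Since $2r<\Delta$, some $a_j$ is farther than $r$ from both $b_1$ and $b_2$. Take the piecewise linear function that equals $0$ within $r/3$ of $a_j$ and $1$ beyond $2r/3$. Chebyshev's inequality gives $\mathsf P(|\epsilon|>r/3\mid z)\le w/4$. The mean is therefore at most $1-3w/4$ on $\mathcal P(\mathbf a)$ and at least $1-w/4$ on $\mathcal P(\mathbf b)$. Since $\delta\le2L^2$, the claim follows.

Set $\phi_{\mathbf a,\mathbf b}=\delta\psi$ and $\phi_{\mathbf b,\mathbf a}=-\delta\psi$. If both vectors are wide, the lexicographically smaller one plays the role of $\mathbf a$. If neither is wide, set both functions to zero. Let $\bar\delta=\delta$ if at least one vector is wide, and $\bar\delta=0$ otherwise. For every ordered pair, $\phi_{\mathbf a,\mathbf b}$ is $C$-Lipschitz, is bounded by $C\bar\delta$, and has mean at most $-c\bar\delta^2$ on $\mathcal P(\mathbf a)$.

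*Step 2: the estimator.* Let $\mathcal N_n$ be a $1/n$-net of the parameter set with at most $n^C$ points. For $H,H^*\in\mathcal N_n$, put
$$Q(H,H^*)=\sum_{i\le n}\phi_{H(\mathbf x_i),H^*(\mathbf x_i)}(y_i),\qquad W(H,H^*)=\sum_{i\le n}\bar\delta\big(H(\mathbf x_i),H^*(\mathbf x_i)\big)^2.$$
Let $\hat G_n$ minimize $\max_{H^*}Q(H,H^*)$ over $H\in\mathcal N_n$.

Let $G^0\in\mathcal N_n$ be within $1/n$ of $G$. Then $y_i$ is within $L/n$ of a variable whose conditional law lies in $\mathcal P(G^0(\mathbf x_i))$. Hence each term of $Q(G^0,H)$ has conditional mean at most $-c\bar\delta^2+C/n$. Apply Lemma 1 with a small constant $\theta$ and $\lambda=C\log n$. By a union bound and the Borel–Cantelli lemma, a.s. for all large $n$,
$$Q(G^0,H)\le-cW(G^0,H)+C\log n\quad\text{for all }H\in\mathcal N_n.$$
The antisymmetry of $Q$ and the definition of $\hat G_n$ now give
$$cW(G^0,\hat G_n)-C\log n\le Q(\hat G_n,G^0)\le\max_HQ(G^0,H)\le C\log n.$$

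For large $n$, the vector $G^0(\mathbf x_i)$ is wide for all $i\in I_n$. Thus
$$\sum_{i\in I_n}\delta\big(G(\mathbf x_i),\hat G_n(\mathbf x_i)\big)^2\le C\log n.$$
Split $I_n$ according to the permutation that attains $\delta$. One of the two parts has smallest eigenvalue at least $\lambda_*(n)$, and it contributes at least $\lambda_*(n)\,\mathrm{dist}(\hat G_n,G)^2/2$ to the sum. ∎

**Remark 1.** (i) Here $\lambda_{\max}(\mathbf V([n]))=\Theta(n)$. The bound is therefore the rate $\log\lambda_{\max}/\lambda_{\min}$ of [2], with $\lambda_*$ in place of $\lambda_{\min}$.

(ii) Samples with a gap of order $\sigma$ are necessary, by a version of the counterexample in [1]. Write $g_{1,2}=\bar g\pm u$ and suppose $|u(\mathbf x_i)|\le\sigma$ for all $i$. With independent fair signs, the data $y=\bar g\pm u\pm u/2$ satisfy (A1)–(A3) both for the parameter $\bar g\pm u$ and for the parameter $\bar g\pm u/2$.

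### B. Up to $d+1$ clusters

To correct cluster $j$, we use only the samples at which all other fitted hyperplanes are at nearly the same distance from the $j$th.

Fix a large $R$ and let $\mathcal X$ be the closed ball of radius $6L\sqrt d\,R$ about the origin. Call $H$ *admissible* if it is $2L$-regular and $|h_k(\mathbf 0)|\le R/2$ for all $k$. For such $H$ and $j\in[K]$, define an affine map $\Phi_j:\mathbb R^d\to\mathbb R^d$ as follows. Its first $K-1$ coordinates are $h_l-h_j$, $l\ne j$. The others are orthonormal linear coordinates on the orthogonal complement of the gradients of these functions. The linear part of $\Phi_j$ has singular values in $[1/(2L),2L]$, and $\|\Phi_j(\mathbf 0)\|\le\sqrt d\,R$.

Let $\mathcal V$ consist of the all-ones vector and the $d$ vectors obtained from it by changing one sign. Put $\Delta_j(\mathbf x)=\min_{l\ne j}|h_l(\mathbf x)-h_j(\mathbf x)|$. For $\mathbf s\in\mathcal V$ and $0<b\le1$, define the point $\mathbf p_{j,\mathbf s}=\Phi_j^{-1}(R\mathbf s)$ and the *cell*
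$$S_{j,\mathbf s}=\Big\{\mathbf x:\ \|\Phi_j(\mathbf x)-R\mathbf s\|_\infty<1,\ \ \max_{l\ne j}|h_l(\mathbf x)-h_j(\mathbf x)|<\Delta_j(\mathbf x)+b\Big\}.$$
Each cell is an open subset of $\mathcal X$ and lies within $2L\sqrt d$ of $\mathbf p_{j,\mathbf s}$. Moreover,
$$\operatorname{vol}(S_{j,\mathbf s})\ge(2L)^{-d}b^{K-2}.\tag{4}$$
Indeed, in the coordinates $v_r=s_r\Phi_j(\mathbf x)_r-R$, the cell contains the set where $|v_r-v_1|<b/2$ for $2\le r\le K-1$ and $|v_r|<1/2$ for all other $r$.

The estimator runs in stages, starting from $G^{(0)}=0$. We take either $\tau_m=1$ or $\tau_m=\log(m+2)$. Stage $m\ge1$ consists of the following steps.

1. Collect $m^2$ new samples in each ball $RB_l$, and solve the MIP (1) on them to obtain $\tilde G$.
2. Put $H=G^{(m-1)}$ if $\mathrm{dist}_R(G^{(m-1)},\tilde G)\le\sqrt R$, and $H=\tilde G$ otherwise. If $H$ is not admissible, end the stage with $G^{(m)}=H$.
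3. Form the cells of $H$ with $b=2^{-m}$. Collect the first $N=\lceil\tau_m4^m\rceil$ new samples in each cell, and compute over these samples
$$\hat e_{j,\mathbf s}=\frac{\sum_i\Delta_j(\mathbf x_i)\Psi(t_i)}{\sum_i\Psi'(t_i)},\qquad t_i=\frac{y_i-h_j(\mathbf x_i)}{\Delta_j(\mathbf x_i)}.$$
If the denominator vanishes, put $\hat e_{j,\mathbf s}=0$.
4. Obtain $g_j^{(m)}$ by adding to $h_j$ the affine function that takes the values $\hat e_{j,\mathbf s}$ at the points $\mathbf p_{j,\mathbf s}$, $\mathbf s\in\mathcal V$.

Let $\hat G_n$ be the output of the last stage completed by time $n$. Its rate will be expressed through the following excitation condition.

- **(A5)** There are an integer $\ell\ge1$ and $\mathscr F_i$ measurable variables $\kappa_i\in[0,1]$ such that $\mathsf P(\mathbf x_{i+\ell}\in S\mid\mathscr F_i)\ge\kappa_i\operatorname{vol}(S)/\operatorname{vol}(\mathcal X)$ for all Borel $S\subset\mathcal X$, and $\Lambda_n=\sum_{i\le n}\kappa_i\to\infty$ a.s.

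**Theorem 2.** *Assume (A1)–(A4). There is $R_0=R_0(K,d,w,\sigma,L)$ such that the following hold for each $R\ge R_0$.*

*(i) Let $\tau_m=\log(m+2)$. If the closure of $\{\mathbf x_i\}$ contains $\mathcal X$ a.s., then $\mathrm{dist}(\hat G_n,G)\to0$ a.s.*

*(ii) Let $\tau_m=\log(m+2)$. Under (A5),*
$$\mathrm{dist}(\hat G_n,G)=O\Big(\Big(\frac{\log\log\Lambda_n}{\Lambda_n}\Big)^{1/K}\Big)\quad\text{a.s.}$$

*(iii) Let $\tau_m=1$, and let (A5) hold with $\kappa_i\ge\kappa>0$. For each $\delta>0$ there are $C$ and $n_0$ such that*
$$\mathsf P\big(\mathrm{dist}(\hat G_n,G)>Cn^{-1/K}\big)\le\delta\quad\text{for }n\ge n_0.$$
*These constants depend only on $\delta,K,d,w,\sigma,L,R,\ell,\kappa$.*

*Proof.* Write $u_m=\mathrm{dist}_R(G^{(m)},G)$. A statement about a stage is understood to hold vacuously if the stage is never completed.

*Step 1: the correction is a contraction.* In this step $C$ does not depend on $R$. Condition on the past at the moment $H$ is chosen, and suppose that $u=\mathrm{dist}_R(H,G)\le2\sqrt R$. The slopes of $H$ are then within $2/\sqrt R$ of the true slopes, and its intercepts are at most $L+2\sqrt R$ in absolute value. So $H$ is admissible when $R$ is large. Relabel the clusters so that $e_k=g_k-h_k$ satisfies $|e_k|_R\le u$.

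Fix a cell $S_{j,\mathbf s}$ and write $\mathbf p=\mathbf p_{j,\mathbf s}$. On the cell,
$$\Delta_j(\mathbf x)\ge R-1,\qquad|e_k(\mathbf x)|\le Cu,\qquad|e_k(\mathbf x)-e_k(\mathbf p)|\le Cu/R.$$
For a sample in the cell with label $k$,
$$t_i=\nu_k+\frac{r_k+e_k(\mathbf x_i)+\epsilon_i}{\Delta_j(\mathbf x_i)}.$$
Here $\nu_j=r_j=0$, while $\nu_k=\pm1$ and $|r_k|<b$ for $k\ne j$. These quantities are determined by $H$ and $\mathbf x_i$. Lemma 2 therefore applies conditionally on $\mathscr F_{i-1}$ and $z_i$, with $\eta\le C/R$. Put $w_i=\mathsf P(z_i=j\mid\mathscr F_{i-1})\ge w$. Averaging over the label gives
$$\big|\mathsf E[\Psi'(t_i)\mid\mathscr F_{i-1}]-w_i\big|\le C/R,$$
$$\big|\mathsf E[\Delta_j(\mathbf x_i)\Psi(t_i)\mid\mathscr F_{i-1}]-w_ie_j(\mathbf p)\big|\le C(b+u)/R.$$

Consequently $\xi_i=\Delta_j(\mathbf x_i)\Psi(t_i)-e_j(\mathbf p)\Psi'(t_i)$ satisfies $|\xi_i|\le CR$ and $|\mathsf E[\xi_i\mid\mathscr F_{i-1}]|\le C(b+u)/R$. By Lemma 1, for large $R$, with probability at least $1-Ce^{-\lambda}-Ce^{-cN}$, every cell satisfies
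$$\sum_i\Psi'(t_i)\ge\frac{wN}2,\qquad\Big|\sum_i\xi_i\Big|\le\frac{CN(b+u)}R+CR\sqrt{\lambda N}.$$

Now $\hat e_{j,\mathbf s}-e_j(\mathbf p)=\sum_i\xi_i/\sum_i\Psi'(t_i)$. Also, every affine $e$ satisfies $|e|_R\le C\max_{\mathbf s}|e(\mathbf p_{j,\mathbf s})|$, because $\mathcal V$ is affinely independent and $\|\Phi_j(\mathbf x)/R\|\le2L+\sqrt d$ for $\|\mathbf x\|\le R$. Hence
$$u_m\le C(b+u)/R+CR\sqrt{\lambda/N}.\tag{5}$$

*Step 2: the recursion.* Take $R$ so large that $C/R\le1/8$ in (5), that Lemma 3 applies, and that $C_1\sigma\le\sqrt R/2$. From now on constants may depend on $R$.

Except with probability $C/m^2$, we have $\mathrm{dist}_R(\tilde G,G)\le\sqrt R/2$. If the previous estimate is kept, then $u=u_{m-1}\le3\sqrt R/2$. If it is replaced, then $u\le\sqrt R/2<u_{m-1}$. In both cases $u\le\min(u_{m-1},2\sqrt R)$. Thus, for any $\lambda_m>0$, except with probability $C(m^{-2}+e^{-\lambda_m})$,
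$$u_m\le\tfrac18\min(u_{m-1},2\sqrt R)+C2^{-m}\big(1+\sqrt{\lambda_m/\tau_m}\big).\tag{6}$$

Take $\tau_m=\log(m+2)$ and $\lambda_m=2\tau_m$. By the Borel–Cantelli lemma, $2^mu_m\le\frac14\,2^{m-1}u_{m-1}+C$ for all large $m$, a.s. Therefore
$$u_m=O(2^{-m})\quad\text{a.s.}\tag{7}$$
Under the hypothesis of (i), every nonempty open subset of $\mathcal X$ is visited infinitely often. Every stage is then completed, and (i) follows.

*Step 3: the duration of the stages.* Assume (A5). Let $T$ be a stopping time and let $S\subset\mathcal X$ be a set chosen at time $T$, with relative volume at least $v$. Let $U$ be the time of the $N$th visit to $S$ after $T$. For $i>T+\ell$, put $p_i=\mathsf P(\mathbf x_i\in S\mid\mathscr F_{i-\ell})\ge v\kappa_{i-\ell}$.

Since $1-(1-e^{-1})p\le e^{-p/2}$, the process $\exp\sum_i(p_i/2-\mathbf 1\{\mathbf x_i\in S\})$ is a supermartingale along each residue class modulo $\ell$. With probability at least $1-\ell e^{-\lambda}$, all $\ell$ of these processes stay below $e^\lambda$. On that event,
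$$\Lambda_U-\Lambda_T\le\ell+2(\ell\lambda+N)/v.$$
In particular, $U<\infty$ a.s.

Apply this bound to the balls and cells of stage $m$, with $\lambda=tm$ and $t\ge1$, and use (4). Let $T_m$ be the time at which stage $m$ ends. Summing over the stages, with probability at least $1-Ce^{-t}$,
$$\Lambda_{T_m}\le C_2\,t\,\tau_m2^{Km}\quad\text{for all }m.\tag{8}$$

In case (ii), this gives $\Lambda_n=O(2^{Km}\log m)$ a.s. for $T_m\le n<T_{m+1}$. The function $\log\log\Lambda/\Lambda$ is eventually decreasing, so $2^{-Km}=O(\log\log\Lambda_n/\Lambda_n)$. Together with (7), this proves (ii).

*Step 4: proof of (iii).* Choose $t$ so that (8) fails with probability at most $\delta/3$. Let $m_*$ be the largest integer with $C_2t2^{Km_*}\le\kappa n$. Then (8) implies $T_{m_*}\le n$.

Use (6) for all $m\ge m_0=\lceil m_*/2\rceil$, with $\lambda_m=\lambda+|m-m_*|$. The total failure probability is at most $C/m_0+Ce^{-\lambda}$, which is below $2\delta/3$ for a large constant $\lambda$ and large $n$. For $m\ge m_*$, iterating (6) gives
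$$u_m\le2\sqrt R\,8^{-m_*/2}+C\sum_{r=m_0}^m8^{r-m}2^{-r}\big(1+\sqrt{\lambda_r}\big).$$
Since $8^{r-m}2^{-r}\le2^{-m_*-|r-m_*|}$, the right side is at most $C2^{-m_*}\le Cn^{-1/K}$. ∎

### C. Counterexamples and lower bounds

We now show that the other samples cannot improve the rate. Fix a noise density $f=\varphi*f_0$, where $\varphi$ is the $N(0,s_1^2)$ density and $f_0(y)\propto(1+y^2/s_2^2)^{-2}$. The scales $s_1,s_2>0$ are arbitrary, provided $f$ has variance at most $\sigma^2/2$.

For a nonconstant $\mathbf a\in\mathbb R^K$ with mean $\bar a$, and for $\theta\ge1$, define
$$D=\max_k|a_k-a_1|,\qquad r_k=\frac{a_k-a_1}D,\qquad\rho_\theta(\mathbf a)=\inf_{j\in\mathbb N}\,j^\theta\max_k|\sin(j\pi r_k)|,$$
where $\mathbb N=\{1,2,\dots\}$. The number $\rho_\theta\in[0,1]$ measures how far the $a_k$ are from lying in an arithmetic progression.

**Lemma 4.** *There is $c=c(K,\theta,f)\in(0,1)$ with the following properties.*

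*(i) If $0<\alpha\le c\rho_\theta(\mathbf a)(1+D)^{-\theta-7}$, there are symmetric densities $f_1,\dots,f_K$ with $|f_k-f|\le f/2$ and*
$$\sum_kf_k(y-a_k)=\sum_kf\big(y-a_k-\alpha(a_k-\bar a)\big)\quad\text{for all }y.\tag{9}$$

*(ii) If $0<\alpha\le c(1+D)^{-7}$, the same holds with "mean zero" in place of "symmetric".*

*Proof.* Put $c_k=(a_k-\bar a)/D$, so that $|c_k|\le2$ and $\sum_kc_k=0$. Define
$$F(v)=\sum_k\big(e^{\mathrm iv(r_k+\alpha c_k)}-e^{\mathrm ivr_k}\big).$$
Then $F(-v)=\overline{F(v)}$, $F(0)=F'(0)=0$, and $|F^{(m)}(v)|\le C_m\alpha(1+|v|)$ for all $m\ge0$.

*Step 1: an interpolation problem.* Write $\rho=\rho_\theta(\mathbf a)>0$. We construct smooth, real, even functions $M_k$ with $M_k(0)=0$ such that
$$\sum_kM_k(v)e^{\mathrm ivr_k}=F(v),\qquad|M_k^{(m)}(v)|\le C_m\frac\alpha\rho(1+|v|)^{\theta+1}.\tag{10}$$

Choose $p$ with $|r_p|=1$. For each $j\ge1$, choose $k(j)$ with $|\sin(j\pi r_{k(j)})|\ge\rho j^{-\theta}$. Necessarily $k(j)\notin\{1,p\}$. Let $\chi$ be a smooth real function supported in $[-1,1]$ with $\chi(0)=1$. For $k\notin\{1,p\}$, set
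$$M_k(v)=\sum_{j:\,k(j)=k}\frac{\operatorname{Im}F(j\pi)}{\sin(j\pi r_k)}\,\chi(|v|-j\pi).$$
The summands have disjoint supports that avoid the origin, so these $M_k$ satisfy the bounds in (10). The same bounds hold for
$$J(v)=\operatorname{Im}F(v)-\sum_{k\notin\{1,p\}}M_k(v)\sin(vr_k).$$
The function $J$ is odd, vanishes on $\pi\mathbb Z$, and has $J'(0)=0$.

Set $M_p(v)=J(v)/\sin(vr_p)$. For $j\in\mathbb Z$ and $|v-j\pi|\le\pi/2$,
$$M_p(v)=r_p\,\frac{v-j\pi}{\sin v}\int_0^1J'\big(j\pi+t(v-j\pi)\big)\,dt.$$
Hence $M_p$ is smooth and even, vanishes at $0$, and satisfies the bounds. The imaginary parts of the identity in (10) now agree. Since $r_1=0$, the real parts agree if we set
$$M_1(v)=\operatorname{Re}F(v)-\sum_{k\ne1}M_k(v)\cos(vr_k).$$

*Step 2: the densities.* Write $\hat f(u)=\int e^{\mathrm iuy}f(y)\,dy$. Let $\zeta_k$ be the Schwartz function with $\hat\zeta_k(u)=\hat\varphi(u)M_k(uD)$. It is real and even, and its integral is zero. By (10) and the Gaussian decay of $\hat\varphi$,
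$$(1+|y|)^6|\zeta_k(y)|\le C\sum_{m=0}^6\int|\hat\zeta_k^{(m)}(u)|\,du\le C\frac\alpha\rho(1+D)^{\theta+7}.$$
We have $f_0(y-t)\le C(1+|t|)^4f_0(y)$, and $f$ is bounded below by a positive multiple of $f_0$. Therefore
$$|f_0*\zeta_k|\le C\frac\alpha\rho(1+D)^{\theta+7}f\le f/2$$
when $c$ is small. So $f_k=f+f_0*\zeta_k$ is a symmetric density, with transform $\hat f(u)(1+M_k(uD))$. By (10), the two sides of (9) have the same Fourier transform. This proves (i).

For (ii), repeat Step 2 with $M_1=F$ and $M_k=0$ for $k\ne1$. These functions satisfy (10) with $\rho=1$ and $\theta=0$. The function $\zeta_1$ is real, and its integral and first moment vanish because $F(0)=F'(0)=0$. ∎

For a given parameter $G$ and a given law of i.i.d. regressors, the *reference model* has i.i.d. uniform labels and i.i.d. noise with density $f$. Regressors, labels and noise are mutually independent. Let $\bar g=K^{-1}\sum_kg_k$, and define $G^\alpha$ by
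$$g_k^\alpha=\bar g+\frac{g_k-\bar g}{1+\alpha},\qquad0<\alpha\le1.$$
If the $g_k$ are distinct, comparing the diameters of the two tuples shows that $\mathrm{dist}(G,G^\alpha)\ge c\alpha$. We call a model *$n$-indistinguishable* from the reference model if the two laws of $(\mathbf x_i,y_i)_{i\le n}$ are within $1/3$ in total variation.

**Theorem 3.** *The following hold for $n\ge2$, with $c>0$ depending on $G$ and $f$.*

*(i) Let the slopes be affinely independent and $\mathbf x_i\sim N(\mathbf 0,\mathbf I)$. For $\alpha=cn^{-1/K}$, some model with parameter $G^\alpha$ satisfies (A1)–(A3) and is $n$-indistinguishable from the reference model.*

*(ii) Let $K\ge d+2$ and let all intercepts be zero. For Lebesgue-almost every choice of slopes, the conclusion of (i) holds with $\alpha=c(\log n)^{-(d+8)/2}$. If instead the regressors are bounded, then for every sufficiently small $\alpha$ the two models can be made to generate exactly the same law for the entire data sequence.*

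*(iii) If (A3) is dropped, both conclusions of (ii) hold for every $K\ge2$ and every $G$ with distinct components, with $\alpha=c(\log n)^{-7/2}$.*

*Proof.* Let $D(\mathbf x)=\max_k|g_k(\mathbf x)-g_1(\mathbf x)|$. Call $\mathbf x$ *good* if $D(\mathbf x)=0$ or if $G(\mathbf x)$ satisfies the hypothesis of Lemma 4(i). Passing from $G(\mathbf x)$ to $G^\alpha(\mathbf x)$ preserves $\rho_\theta$ and decreases $D$. So the lemma applies to $\mathbf a=G^\alpha(\mathbf x)$ at every good point with $D(\mathbf x)>0$.

The alternative model has parameter $G^\alpha$ and i.i.d. uniform labels. At such points, cluster $k$ has noise density $f_k$. Everywhere else the noise density is $f$. The construction is measurable in $\mathbf x$, and the model satisfies (A1)–(A3) because $f_k\le3f/2$. By (9), the two models give the same conditional law of $y$ at every good $\mathbf x$.

(i) Take $\theta=2$. At a bad $\mathbf x$, corresponding components differ by shifts of size at most $2\alpha D(\mathbf x)$. By convexity and the data processing inequality, the Kullback–Leibler divergence between the conditional laws is at most $2\alpha^2D(\mathbf x)^2/s_1^2$. We claim that
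$$\mathsf E\big[D(\mathbf x)^2\,\mathbf 1\{\mathbf x\text{ bad}\}\big]\le C\alpha^{K-2}.\tag{11}$$

This is immediate for $K=2$, so let $K\ge3$. The vector $(g_k(\mathbf x)-g_1(\mathbf x))_{k\ge2}$ is a nondegenerate Gaussian vector in $\mathbb R^{K-1}$, with density at most $Ce^{-cD^2}$. Write it as $D\mathbf r$, where $\mathbf r$ lies on a face of the cube $[-1,1]^{K-1}$. Lebesgue measure becomes $D^{K-2}\,dD\,d\mathbf r$.

For each $j\ge1$ and $t>0$, the set $\{r\in[-1,1]:|\sin j\pi r|<t\}$ has length at most $2t$. On each face, the set $\{\rho_2<t\}$ therefore has measure at most
$$\sum_{j\ge1}(2t/j^2)^{K-2}\le Ct^{K-2}.$$
A bad point has $\rho_2<C\alpha(1+D)^9$. Hence the left side of (11) is at most
$$C\int_0^\infty D^K\big(\alpha(1+D)^9\big)^{K-2}e^{-cD^2}\,dD\le C\alpha^{K-2}.$$

The divergence for $n$ samples is thus at most $Cn\alpha^K$. Pinsker's inequality gives (i).

(ii) Take $\theta=d+1$ and put $\mathbf b_k=\boldsymbol\beta_k-\boldsymbol\beta_1$. For almost all slopes, $\mathbf b_2,\dots,\mathbf b_{d+1}$ form a basis, and the coordinate vector $\mathbf t$ of $\mathbf b_{d+2}$ in this basis satisfies
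$$\min_{l\in\mathbb Z}|\mathbf t'\mathbf m-l|\ge c\|\mathbf m\|_\infty^{-d-1}\quad\text{for all }\mathbf m\in\mathbb Z^d\setminus\{\mathbf 0\}.\tag{12}$$
This follows from the Borel–Cantelli lemma and Fubini's theorem, since $\sum_{\mathbf m\ne\mathbf 0}\|\mathbf m\|_\infty^{-d-1}<\infty$.

Fix $\mathbf x\ne\mathbf 0$ and $j\ge1$. Put $r_k=\mathbf x'\mathbf b_k/D(\mathbf x)$ and $\delta=\max_k|\sin j\pi r_k|$. The integer $m_k$ nearest to $jr_k$ satisfies $|m_k-jr_k|\le\delta/2$ and $|m_k|\le j$. Let $\mathbf m=(m_2,\dots,m_{d+1})$.

If $\mathbf m=\mathbf 0$, then $\delta\ge c$, because the basis property gives $\max_{2\le k\le d+1}|r_k|\ge c$. Otherwise, the relation $r_{d+2}=\mathbf t'(r_2,\dots,r_{d+1})$ and (12) give
$$cj^{-d-1}\le|\mathbf t'\mathbf m-m_{d+2}|\le C\delta.$$
Thus $\rho_{d+1}(G(\mathbf x))$ is bounded below, uniformly in $\mathbf x\ne\mathbf 0$.

It follows that every point with $\|\mathbf x\|\le X$ is good when $\alpha\le c(1+X)^{-d-8}$. This proves the statement for bounded regressors. For Gaussian regressors take $X=C\sqrt{\log n}$, so that all $n$ regressors are good with probability at least $2/3$.

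(iii) Use Lemma 4(ii) in the same construction. Every point with $\|\mathbf x\|\le X$ is then good when $\alpha\le c(1+X)^{-7}$, and we conclude as in (ii). ∎

For a class of models, define the *minimax error* as the infimum of all $r$ for which some estimator has $\mathsf P(\mathrm{dist}(\hat G_n,G)>r)\le1/4$ throughout the class.

**Corollary 1.** *Consider all models that satisfy (A1)–(A3), have $G\in\mathcal G$, and have $\mathbf x_i\sim N(\mathbf 0,\mathbf I)$ independent of $\mathscr F_{i-2}$.*

*(i) Let $\mathcal G$ be a sufficiently small neighborhood of any parameter with affinely independent slopes. The minimax error is $\Theta(n^{-1/K})$.*

*(ii) Let $K\ge d+2$, and let $\mathcal G$ be a sufficiently small neighborhood, among parameters without intercepts, of one with distinct slopes. For large $n$, the minimax error lies between $c(\log n)^{-(d+8)/2}$ and $C(\log n)^{-1/2}$. If (A3) is dropped, these bounds hold for every $K\ge2$.*

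*Proof.* Under two laws within $1/3$ in total variation, no estimator can have error less than $\mathrm{dist}(G,G^\alpha)/2$ with probability at least $3/4$ in both models. The lower bounds therefore follow from Theorem 3.

The upper bound in (i) is Theorem 2(iii), since (A5) holds with $\ell=2$ and constant $\kappa_i$. For (ii), apply Lemma 3 with $R=\sqrt{\log n}$ and $q=\lceil\log n\rceil$. Each ball $RB_l$ has probability at least $cn^{-1/2}$, so the collection is completed by time $n$ with probability tending to one. The slopes are then estimated within $C_1\sigma/R$, except with probability $C/q$. The intercepts are known to be zero. ∎

## IV. Examples

### A. Two lines

The first experiment in [1] uses a uniform regressor on $[0,1]$, the lines $0.1-0.93x$ and $0$, and noise of standard deviation $0.01$. Suppose the labels are fair coin flips. Then $40\sigma/w=0.8$, and the gap between the lines exceeds this value on $[0.97,1]$. Hence $\lambda_*(n)=\Theta(n)$ a.s., and Theorem 1 gives an error of $O(\sqrt{\log n/n})$. The conclusion is unchanged if the noise is replaced by any conditionally symmetric sequence with the same variance bound.

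### B. Switching autoregression with unknown volatility

Let $\mathbf x_i=(y_{i-1},\dots,y_{i-d})$, and assume (A1) and (A4). Let $\epsilon_i=\sigma_i\omega_i$, where $\sigma_i\in[\sigma_0,\sigma]$ is an arbitrary unobserved volatility with $\sigma_0>0$, and $\omega_i$ is standard normal and independent of $(\mathscr F_{i-1},z_i,\sigma_i)$.

From a state in a fixed bounded set, the next $d$ outputs have a joint density that is bounded below on $\mathcal X$. So (A5) holds with $\ell=d+1$ and $\kappa_i=c\,\mathbf 1\{\|\mathbf x_{i+1}\|\le X\}$, provided the state returns to the ball of radius $X$ infinitely often. Theorem 2 then gives strong consistency. If the state spends a positive fraction of time in that ball, the error is $O((\log\log n/n)^{1/K})$ a.s.

### C. Three planes and four planes

Let the regressors be i.i.d. uniform on the unit disc, with no intercepts. Three planes with affinely independent slopes can be estimated at rate $n^{-1/3}$ once $\sigma$ is below a positive threshold. To see this, divide the data by $\sigma$ and apply Theorem 2. By Theorem 3(ii), almost every set of four planes is unidentifiable for every $\sigma>0$.

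## V. Conclusions

Conditional symmetry allows strongly consistent estimation of several clusters under martingale difference noise of unknown and changing law. Two clusters can be estimated at the Lai–Wei rate. For $K\le d+1$ affinely independent clusters and Gaussian regressors, the optimal rate is $n^{-1/K}$. With more clusters and no intercepts, or without symmetry, it is logarithmic.

Our estimators use known bounds $w,\sigma,L$, and we have not optimized the constants, which are large at low signal-to-noise ratios. The exact power of the logarithm in Corollary 1(ii) remains open. So does the optimal rate when the noise law varies smoothly with the regressor.
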